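# Large Deviations of Bayesian Uncertainty Directed and Doubly Adaptive Trial Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operating characteristics of response-adaptive trials are often computed from normal approximations. We determine how far into the tails these approximations hold, and what replaces them. The analysis covers Bayesian uncertainty directed designs and doubly adaptive biased coin designs with the Neyman target, for any number of arms and for binary, count, time-to-event and continuous outcomes.

The allocation proportions satisfy a large deviation principle at a speed slower than the sample size $n$, even when the outcomes are bounded. For binary outcomes and the Neyman target the speed is $n^{2/3}$. We give the rate function in closed form and locate the abrupt transition from Gaussian to stretched exponential tails. For two-arm binary trials we obtain the exact logarithmic asymptotics of the type I and type II errors of the Wald test. The type II error is not exponentially small in $n$. This remains true for the optimal design computed by backward induction.

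## 1 Introduction

Response-adaptive trials use the outcomes of earlier patients to set the randomization probabilities of later ones. An important group of these designs aims at precise estimation, and sends more patients to the arms whose outcomes look more variable. The doubly adaptive biased coin design (DBCD) [7, 10] does so when it targets the Neyman allocation. Bayesian uncertainty directed designs (BUDs) [19] reach a similar rule through decision theory. They approximate the design that minimizes the final posterior variance, by favoring arms where one more outcome is expected to be most informative.

The large sample theory of these designs describes their typical behavior. Consistency and asymptotic normality were established in [7, 10, 11], with recent multi-arm and nonparametric extensions in [3, 21, 22]. Bonsaglio, Fortini, Ventz and Trippa [4] studied these properties for BUDs and used them to approximate power and sample size.

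Several operating characteristics, however, are tail probabilities. Examples are the chance of a severe imbalance between arms [18], the chance of missing a clear treatment effect, and the accuracy of a small p-value. Large deviations have been used to compare fixed allocations [2], and they are known for generalized Pólya urns [9]. In both cases probabilities decay exponentially in $n$. To our knowledge, no large deviation principle has been available for the DBCD or for BUDs.

In this paper we prove such a principle, and find that its speed is not $n$. The results are the following.

* For binary outcomes, every fixed departure from the limiting allocation has probability $\exp\{-\Theta(n^\kappa)\}$. Here $\kappa=2/3$ for the DBCD, and $\kappa=(2h+1)/(3h+1)$ for a BUD with tuning parameter $h$. The rate function is explicit, and other outcome models behave similarly (Theorem 1).
* One formula describes all deviations between $n^{-1/2}$ and order one. It shows exactly where the Gaussian exponent stops being correct (Theorem 2).
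* Both error probabilities of the Wald test undergo a similar transition. The sample size needed for type II error $\varepsilon$ grows as $(\log 1/\varepsilon)^{1/\kappa}$, whereas the normal approximation gives order $\log 1/\varepsilon$ (Theorem 3).
* The exact Bayes-optimal design has type II error $\exp\{-\Theta(n^{2/3})\}$ (Theorem 4).

The cause is a short initial run of nearly identical outcomes on one arm. The design concludes that this arm is already well estimated, and neglects it for a positive fraction of the trial.

The danger of an early underestimate of the variance is familiar in sequential estimation [20], and inflated type I errors under Neyman allocation have been seen in simulations [16]. Related fragility results are known for regret-minimizing bandits [8] and for Bayes-optimal best-arm identification [12]. Our proofs use the exponential embedding of Athreya and Karlin [1] and Rubin (see [5]). The transition in Theorem 2 has the form discovered by Nagaev [15] for sums of variables with Weibull tails. Here the Weibull tail is produced by the design.

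## 2 Trial Design

A trial assigns $n$ patients to arms $a=0,\dots,K-1$, with $K\ge2$. Each outcome is observed before the next assignment. The successive outcomes on arm $a$ are $Y_{a,1},Y_{a,2},\dots$. They are i.i.d. with mean $\theta_a$, and the arms are independent. Unless stated otherwise, probabilities refer to these fixed outcome distributions and not to a prior.

Let $N_{t,a}$ be the number of patients on arm $a$ after $t$ assignments, and let $\hat p_{t,a}=N_{t,a}/t$. The first $k$ outcomes on arm $a$ give a variance estimate $V_{a,k}>0$. Patient $t+1$ is assigned to arm $a$ with probability
$$
p_{t,a}\propto w_{a,N_{t,a}},\qquad w_{a,k}=\frac{V_{a,k}^{\eta}}{(k+k_a)^{\gamma}},\tag{1}
$$
where $\eta>0$, $\gamma\ge0$ and $k_a\ge0$ are constants. A burn-in of fixed size is allowed, and is required if $k_a=0$. We encode it by setting the first few weights to $\infty$.

The Hu–Zhang DBCD [10] with the Neyman target is the case $\eta=(1+\gamma)/2$. We recall below that BUDs have $(\eta,\gamma)=(h,2h)$.

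Each arm is subject to two assumptions, in which we omit the index $a$. The first describes the typical behavior of $V_k$.

**Assumption 1.** There is a vector statistic $\zeta(Y)$ with mean $\mu$ and $Ee^{c|\zeta(Y)|}<\infty$ for some $c>0$. There is a function $g$, twice continuously differentiable near $\mu$, with $\sigma^2:=g(\mu)>0$. Whenever the sample mean $\bar\zeta_k$ lies in a fixed neighborhood of $\mu$, we have $V_k=g(\bar\zeta_k)+O(1/k)$, uniformly.

We write $\omega^2=\mathrm{Var}\{\nabla g(\mu)'\zeta(Y)\}/\sigma^4$. The second assumption describes the ways in which $V_k$ can be very small. We call them *traps*.

**Assumption 2.** There are $r>0$ and $\iota\in\{0,1\}$, common to all arms, and a finite nonempty set of traps $u$. Each trap has constants $b_u,\ell_u>0$ and statistics $b_u\le R_{u,0}\le R_{u,1}\le\cdots$, where $R_{u,k}$ depends on the first $k$ outcomes. For some $c>0$, all $A>0$ and all $M>b_u$:

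1. $V_k\ge c(k+1)^{-r}\min_uR_{u,k}$.
2. $k^rV_k/R_{u,k}\to1$ uniformly on $\{R_{u,k}\le(\log k)^A\}$.
3. Both $-\log P(R_{u,k}\le M)$ and $-\log P(R_{u,k}\le(\log k)^A)$ are asymptotic to $\ell_uk(\log k)^\iota$.

### 2.1 Outcome distributions within the natural exponential family

Consider a natural exponential family (NEF) with variance function $v(\theta)=v_0+v_1\theta+v_2\theta^2$. Take a conjugate prior with prior sample size $n_0>\max(v_2,0)$ and prior mean $s_0/n_0$. After $k$ outcomes with sum $S_k$, the posterior mean and the predictive variance are [14]
$$
\tilde y_k=\frac{s_0+S_k}{n_0+k},\qquad V_k=v(\tilde y_k)\,\frac{n_0+k+1}{n_0+k-v_2}.
$$
One more outcome reduces the posterior variance of $\theta$ by $\Delta_k=V_k/(n_0+k+1)^2$ in expectation [4]. The BUD for the sum of the posterior variances randomizes in proportion to $\Delta_k^h$, with $h>0$. It therefore has the form (1).

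Assumption 1 holds with $\zeta(Y)=Y$ and $g=v$. Assumption 2 holds with the following choices.

| Model | $R_{u,k}$ | $b_u$ | $\ell_u$ | $r$ | $\iota$ |
|---|---|---|---|---|---|
| Bernoulli, Beta$(\alpha,\beta)$ prior: failure trap | $\alpha+S_k$ | $\alpha$ | $-\log(1-\theta)$ | 1 | 0 |
| Same model: success trap | $\beta+k-S_k$ | $\beta$ | $-\log\theta$ | 1 | 0 |
| Poisson, negative binomial | $s_0+S_k$ | $s_0$ | $-\log P(Y=0)$ | 1 | 0 |
| Exponential | $(s_0+S_k)^2$ | $s_0^2$ | $1$ | 2 | 1 |

Parts 1 and 2 follow from the formula for $V_k$. In the discrete models, part 3 follows from $\pi^k\le P(S_k\le j)\le k^j\pi^{k-j}$, where $\pi=P(Y=0)$. In the exponential model it follows because $P(S_k\le x)$ lies between $e^{-x/\theta}(x/\theta)^k/k!$ and $(x/\theta)^k/k!$.

## 3 Asymptotic properties

Assumptions 1 and 2 are in force unless stated otherwise. All proofs are in the Supplementary Material. Define
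$$
\nu=\gamma+r\eta,\qquad q=\frac1{\nu+1},\qquad \kappa=\frac{\gamma+1}{\nu+1}<1,\qquad H(d)=d^q(\log d)^{\iota(1-q)} .
$$
For $\ell>0$, put $\lambda=1-e^{-\ell}$ and
$$
\Psi(\ell)=\begin{cases}(\nu+1)\,\lambda\left(\displaystyle\int_0^1\frac{x^\nu\,dx}{1-\lambda x^\nu}\right)^{1-q},&\iota=0,\\[3mm](\nu+1)\,(q\ell/\nu)^{1-q},&\iota=1.\end{cases}
$$
For arm $a$, with the minimum taken over its traps, set
$$
C_a=\min_u b_u^{\eta q}\,\Psi(\ell_u),\qquad \phi_a(x)=\frac{x^{\gamma+1}}{(\gamma+1)\sigma_a^{2\eta}} .
$$
The limiting allocation is the probability vector $\rho_a\propto\sigma_a^{2\eta/(\gamma+1)}$. The number $\Xi=\rho_a^{\gamma+1}/\sigma_a^{2\eta}$ does not depend on $a$.

Let $E_{a,j}$ be independent standard exponential variables, independent of the outcomes. Give arm $a$ the clock
$$
\tau_a(k)=\sum_{j=0}^{k-1}\frac{E_{a,j}}{w_{a,j}},
$$
and assign its $k$-th patient at clock time $\tau_a(k)$. By lack of memory, the assignments follow (1). The clocks of different arms are independent, and typically $\tau_a(k)\sim\phi_a(k)$. The first lemma gives the probability that a clock is delayed near its start.

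**Lemma 1.** *Let $d\to\infty$, and let $m=m(d)$ satisfy $m^{\gamma+1}=o(d)$. Then*
$$
P(\tau_a(m)>d)\le\exp\{-(C_a+o(1))H(d)\}.
$$
*Equality holds if in addition $H(d)=o(m)$.*

These delays account for all large deviations of the allocation.

**Theorem 1.** *The vector $\hat p_n$ satisfies a large deviation principle (LDP) on the simplex, with speed $H(n^{\gamma+1})$ and rate function*
$$
I(x)=\sum_{a=0}^{K-1}C_a\Big\{\max_b\phi_b(x_b)-\phi_a(x_a)\Big\}^q .
$$
*In particular, $-\log P(\hat p_n\in O)/H(n^{\gamma+1})\to\inf_OI$ for every nonempty relatively open set $O$.*

The speed is $n^\kappa$ when $\iota=0$. The function $I$ is continuous and finite on the whole simplex. It vanishes only at $\rho$, where it has a cusp. Hence no region of allocations, however unbalanced, is exponentially unlikely in $n$. The next corollary shows how an imbalance arises.

**Corollary 1.** *Let $K=2$, $0<x<\rho_1$ and $d_x=\phi_0(1-x)-\phi_1(x)$. Then*
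$$
-\log P(\hat p_{n,1}\le x)\sim C_1d_x^q\,H(n^{\gamma+1}).
$$
*Conditionally on this event, $N_{\lfloor tn\rfloor,1}/n\to0$ in probability for every $0<t<\phi_0^{-1}(d_x)$.*

For smaller deviations, delays compete with Gaussian fluctuations. Fix a nonconstant vector $\xi\in\mathbb R^K$, let $\bar\xi=\sum_a\rho_a\xi_a$, and define
$$
\chi_a=\frac{1}{2\gamma+1}\Big(1+\frac{2\eta^2\omega_a^2}{\gamma+1}\Big),\qquad
s_\xi^2=\sum_a\rho_a(\xi_a-\bar\xi)^2\chi_a,\qquad
B_\xi=\min_{a:\,\xi_a<\bar\xi}C_a\Big\{\frac{\Xi}{\rho_a(\bar\xi-\xi_a)}\Big\}^q .
$$

**Theorem 2.** *If $\epsilon_n>0$, $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, then*
$$
-\log P\{\xi'(\hat p_n-\rho)>\epsilon_n\}\sim\min_{0\le t\le1}\left\{\frac{n\epsilon_n^2(1-t)^2}{2s_\xi^2}+B_\xi\,t^q\,H(\epsilon_nn^{\gamma+1})\right\}.
$$

Here $t$ is the share of the deviation caused by a delay. The function $t^{1-q}(2-t)$ is largest at $t_*=2(1-q)/(2-q)$. It follows, for $\iota=0$, that the Gaussian exponent $n\epsilon_n^2/(2s_\xi^2)$ is asymptotically correct if and only if $\limsup\epsilon_n/\epsilon_n^*\le1$, where
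$$
\epsilon_n^*=\big\{(2-q)\,t_*^{q-1}s_\xi^2B_\xi\big\}^{1/(2-q)}\;n^{-(1-\kappa)/(2-q)} .
$$
At this threshold the minimizer jumps from $0$ to $t_*$.

*Remark.* For a two-arm BUD and $\xi=(0,1)'$,
$$
s_\xi^2=\frac{\rho_0\rho_1}{1+4h}+\frac{8h^2}{(1+2h)(1+4h)}\cdot\frac{\rho_0^2\rho_1^2}{4}\Big(\frac{\omega_0^2}{\rho_0}+\frac{\omega_1^2}{\rho_1}\Big).
$$
This agrees with the variance formula of [10]. Corollary 2 of the arXiv version of [4] has $1+(1+4h)^{-1}$ in place of $8h^2/\{(1+2h)(1+4h)\}$. That factor needs correction: it must vanish as $h\to0$, when the design becomes complete randomization.

Without traps, exponential concentration is restored.

**Proposition 1.** *Suppose that Assumption 1 holds and that, in place of Assumption 2, all $V_{a,k}$ are bounded below by a positive constant. For each $\epsilon>0$ there is $c>0$ such that $P(|\hat p_n-\rho|>\epsilon)\le e^{-cn}$ for large $n$.*

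## 4 Applications and examples

*Binary outcomes.* The speed is $n^{(2h+1)/(3h+1)}$ for a BUD, and the Gaussian range ends at deviations of order $n^{-h/(6h+1)}$. For the DBCD the speed is $n^{2/3}$, whatever the value of $\gamma$. Count outcomes have the same speeds. The DBCD with the target $\rho_a\propto\sqrt{\theta_a}$ of [17] also has speed $n^{2/3}$: take $V_k=\tilde y_k$ and keep only the failure trap.

*Time-to-event outcomes.* For exponential outcomes, the speed of a BUD is of order $n^{(2h+1)/(4h+1)}(\log n)^{4h/(4h+1)}$. For the DBCD it is of order $n^{1/2}(\log n)^{(2\gamma+1)/(2\gamma+2)}$.

*Continuous outcomes.* Normal outcomes with known variance fall under Proposition 1. Unknown variances are treated in Section 5.

*Power analysis and sample size selection.* Consider two binary arms with $V_k=\tilde y_k(1-\tilde y_k)$ and $\tilde y_k=(\alpha+S_k)/(\alpha+\beta+k)$, where $\alpha,\beta>0$ are common to both arms. With $\hat\theta_a$ the final sample means, the Wald statistic is
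$$
Z_n=\frac{\hat\theta_1-\hat\theta_0}{\big\{\sum_a\hat\theta_a(1-\hat\theta_a)/N_{n,a}\big\}^{1/2}} .
$$
We set $Z_n=0$ when it is undefined. For $x,y\in(0,1)$ let
$$
J^-(x,y)=\Big[\frac{\alpha^\eta}{(\gamma+1)\{y(1-y)\}^\eta}\Big]^q\Psi(-\log(1-x)),\qquad
J^+(x,y)=\Big[\frac{\beta^\eta}{(\gamma+1)\{y(1-y)\}^\eta}\Big]^q\Psi(-\log x).
$$
These are the costs of holding an arm with response rate $x$ in the failure trap or the success trap for the whole trial, when the other arm has rate $y$. Put $J_*(\theta)=\min\{J^-(\theta,\theta),J^+(\theta,\theta)\}$, and write $\mathrm{KL}$ for the Bernoulli divergence.

**Theorem 3.** *Fix $\theta\in(0,1)$ and a critical value $z$.*

*(i) If $\theta_0=\theta_1=\theta$, $z_n\to\infty$ and $z_n=o(\sqrt n)$, then*
$$
-\log P(Z_n>z_n)\sim\min\{z_n^2/2,\;J_*(\theta)n^\kappa\}.
$$

*(ii) If $\theta_0=\theta$ and $\theta_1=\theta+\epsilon_n$, with $\epsilon_n>0$, $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, then*
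$$
-\log P(Z_n\le z)\sim\min\Big\{\frac{n\epsilon_n^2}{8\theta(1-\theta)},\;J_*(\theta)n^\kappa\Big\}.
$$

*(iii) Let $0<\theta_0<\theta_1<1$ be fixed, and let $\theta_a'\ne\theta_a$ solve $\mathrm{KL}(\theta_{1-a},\theta_a')=\mathrm{KL}(\theta_{1-a},\theta_a)$. Then $-\log P(Z_n\le z)\sim Jn^\kappa$, where*
$$
J=\min\{J^-(\theta_1,\theta_0),\;J^+(\theta_0,\theta_1),\;J^+(\theta_1',\theta_0),\;J^-(\theta_0',\theta_1)\}.
$$

In (i) and (ii), the first entry of the minimum is the exponent given by the normal approximation. In (iii), the first two terms describe a trial in which the better arm only fails, or the worse arm only succeeds. In the third, the better arm is neglected after a run of successes and then has a poor run just before the trial ends. The fourth is the mirror image of the third.

By (iii), the smallest sample size with type II error at most $\varepsilon$ is asymptotic to $\{J^{-1}\log(1/\varepsilon)\}^{1/\kappa}$ as $\varepsilon\to0$.

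No other test can make both errors exponentially small. On the event that arm 1 has no success, the likelihood under $(\theta_0,\theta_0)$ is at least that under $(\theta_0,\theta_1)$. The two errors of any test therefore sum to at least the probability of this event under $(\theta_0,\theta_1)$. The proof of Theorem 3 shows that this is at least $\exp\{-(J^-(\theta_1,\theta_0)+o(1))n^\kappa\}$.

The practical size of the effect depends on the response rates. The following comparisons use leading terms only.

* The binary example of [4] has $(\theta_0,\theta_1)=(0.2,0.4)$, $\alpha=\beta=2$ and $h=5$. The exponent in (iii) is $1.14\,n^{11/16}$, against $0.025\,n$ from the normal formula. They cross only near $n=2\times10^5$.
* For a DBCD with $\gamma=2$, $\alpha=\beta=1/2$ and a common event rate of $0.05$, we have $J_*\approx0.123$. With $n=200$, the two terms in (i) are equal at $z_n\approx2.9$.

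*Comparison with the optimal design.* BUDs approximate backward induction, so one may ask whether the heavy tails are a defect of the approximation. They are not.

**Theorem 4.** *Consider two binary arms with independent Beta$(\alpha,\beta)$ priors. For each $n$, use any design that minimizes the prior expectation of the sum of the two final posterior variances. Fix $0<\theta_0<\theta_1<1$ and $z$. There are constants $0<c_1<c_2$ such that, for large $n$,*
$$
c_1n^{2/3}\le-\log P(Z_n\le z)\le c_2n^{2/3}.
$$
*The same holds for the myopic design, which always selects an arm with the largest $\Delta$.*

## 5 Results beyond the NEF

The traps do not depend on a parametric model. Suppose that
$$
V_k=(1+O(1/k))\,\frac{b+\sum_{i\le k}(Y_i-\bar Y_k)^2}{k},\qquad b>0,\tag{2}
$$
where the first factor is positive and nonrandom, and each arm has a burn-in of at least one patient. This covers the DBCD with a regularized sample variance. It also covers the BUD based on a normal working model, with a flat prior on the mean and an inverse gamma prior of shape greater than one on the variance.

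**Proposition 2.** *Let $V_k$ satisfy (2), and let $Y$ be nondegenerate with $Ee^{cY^2}<\infty$ for some $c>0$. Assumptions 1 and 2 hold, with $r=1$ and a single trap having $b_u=b$, in each of the following cases.*

*(i) The distribution of $Y$ has atoms, the largest of mass $\pi$. Then $\iota=0$ and $\ell_u=-\log\pi$.*

*(ii) The distribution of $Y$ has a bounded density. Then $\iota=1$ and $\ell_u=1/2$.*

Theorems 1 and 2 thus apply when all arms are of type (i), or all are of type (ii). In the second case the rate function in Theorem 1 is universal: it depends on the outcome distributions only through their variances. For the DBCD its speed is of order $n^{2/3}(\log n)^{(3\gamma+1)/(3\gamma+3)}$.

## 6 Discussion

Designs of the form (1) have Gaussian typical behavior and stretched exponential tails. The constants $b_u$, which come from the prior or from the regularization of the estimates, do not appear in the limiting allocation or its asymptotic variance. They do enter the leading term of the tail exponents, so their choice matters even in large trials. By Proposition 1, a fixed floor on the variance estimates restores exponential concentration. It leaves the limiting allocation unchanged if it lies below the true variances.

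Our results are logarithmic asymptotics and do not identify prefactors. Theorem 4 gives the order of the exponent but not its constant. We have not treated delayed outcomes, or allocation rules outside (1) such as those of [11].

## 7 Supplementary Material

We drop the arm index when only one arm is involved. The letter $c$ denotes positive constants, and $\delta>0$ is small and fixed until it is sent to zero. Events are *negligible* at speed $s_n$ if $s_n^{-1}\log P\to-\infty$. Two sequences are *exponentially equivalent* if, for each $\delta$, the event that they differ by more than $\delta$ is negligible. In rate functions, $\infty\cdot0=0$.

We use the Gärtner–Ellis theorem, the contraction principle and the transfer of an LDP between exponentially equivalent sequences [6, Theorems 2.3.6, 4.2.1, 4.2.13]. We also use the fact that good rate functions of independent sequences add.

For i.i.d. centered variables $X_j$ with an exponential moment, Bernstein's inequality states that
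$$
P\Big(\Big|\sum a_jX_j\Big|>x\Big)\le2\exp\Big[-c\min\Big\{\frac{x^2}{\sum a_j^2},\frac{x}{\max|a_j|}\Big\}\Big].\tag{S1}
$$
It gives $P\{|\bar\zeta_j-\mu|>\delta(m/j)^{1/3}\}=O(\exp(-cm^{2/3}j^{1/3}))$ for $j\ge m$. Summing over $j$, we find that for large $m$, with probability at least $1-e^{-cm}$,
$$
|\bar\zeta_j-\mu|\le\delta(m/j)^{1/3}\quad\text{for all }j\ge m.\tag{S2}
$$

### The cost of a delay

**Lemma S1.** *Let $G_k=\sum_{j=0}^k(j+1)^\nu E_j$, and let $\pi_k\in[0,1]$ satisfy $-\log\pi_k\sim\ell k(\log k)^\iota$. As $d\to\infty$,*
$$
-\log\sup_k\pi_kP(G_k>d)\sim\Psi(\ell)H(d).
$$
*This value is attained asymptotically along a sequence $k=O(H(d))$. If $\iota=0$, one can take $k\sim(d/z_\ell)^q$ for a constant $z_\ell>q$.*

*Proof.* The last summand gives a lower bound and Chernoff's inequality an upper bound. For $0<\lambda<1$,
$$
e^{-d/(k+1)^\nu}\le P(G_k>d)\le(1-\lambda)^{-k-1}e^{-\lambda d/(k+1)^\nu}.\tag{S3}
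$$
It suffices to consider sequences $k=k(d)$ with $k/\{d/(\log d)^\iota\}^q\to y\in[0,\infty]$, and to minimize over $y$ the limit of $-\log\{\pi_kP(G_k>d)\}/H(d)$. This limit is infinite if $y=\infty$, because of $\pi_k$. It is infinite if $y=0$, by (S3). Let $0<y<\infty$.

If $\iota=1$, then $k=o(H(d))$, $k\log k\sim qyH(d)$ and $d/k^\nu\sim y^{-\nu}H(d)$. By (S3) with $\lambda\uparrow1$, the limit is $q\ell y+y^{-\nu}$. Its minimum is $\Psi(\ell)$.

If $\iota=0$, then for $\lambda<1$,
$$
k^{-1}\log Ee^{\lambda G_k/(k+1)^\nu}\to\Lambda(\lambda)=-\int_0^1\log(1-\lambda x^\nu)\,dx .
$$
The derivative $\Lambda'$ increases from $q$ to $\infty$ on $[0,1)$. For $z=\Lambda'(\lambda)\ge q$ put $\Lambda^*(z)=\lambda z-\Lambda(\lambda)$, and put $\Lambda^*(z)=0$ for $z<q$. By the Gärtner–Ellis theorem, $-k^{-1}\log P(G_k>zk^{\nu+1})\to\Lambda^*(z)$. The convergence is locally uniform by monotonicity. With $z=y^{-1/q}$, the limit to be minimized is
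$$
F(z)=z^{-q}\{\ell+\Lambda^*(z)\}.
$$
Integration by parts gives $\Lambda(\lambda)=-\log(1-\lambda)-\nu\lambda\Lambda'(\lambda)$. Hence, for $z\ge q$,
$$
\Lambda^*(z)=(\nu+1)\lambda z+\log(1-\lambda),\qquad F'(z)=-qz^{-q-1}\{\ell+\log(1-\lambda)\}.
$$
Also, $F$ decreases on $(0,q]$. The minimum is therefore at $z_\ell=\Lambda'(1-e^{-\ell})>q$, where $F=\Psi(\ell)$. ∎

**Proof of Lemma 1.** *Lower bound.* Fix a trap $u$, and suppose that $R_{u,k}\le(1+\delta)b_u$. By monotonicity of $R_{u,j}$ and Assumption 2(2), there is a constant $j_0$ such that
$$
1/w_j\ge\{(1+2\delta)b_u\}^{-\eta}(j+1)^\nu,\qquad j_0<j\le k .
$$
Thus $\tau(k+1)\ge\{(1+2\delta)b_u\}^{-\eta}(G_k-G_{j_0})$. The $E_j$ are independent of the outcomes, and $P(G_{j_0}>\delta d)\le e^{-cd}$ for large $d$. By Lemma S1, for some $k=O(H(d))$,
$$
P\{R_{u,k}\le(1+\delta)b_u,\ \tau(k+1)>d\}\ge\exp\{-(1+O(\delta))\,b_u^{\eta q}\Psi(\ell_u)H(d)\}.\tag{S4}
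$$
If $H(d)=o(m)$, then $k<m$, and the lower bound follows.

*Upper bound.* Put $k_-=d^{q/2}$ and $k_+=\lceil H(d)\log d\rceil$. Since $k_+^{\gamma+1}=o(d)$, we may increase $m$ so that $m\ge k_+$. Let $\mathcal G$ be the event that
$$
V_j\ge\sigma^2/2\ \text{ for all }j\ge k_+,\qquad\sum_{j<k_+}E_j\le2k_+,\qquad\sum_{j<m}E_j\le2m .
$$
By (S1) and (S2), $P(\mathcal G^c)\le e^{-ck_+}$, which is negligible at speed $H(d)$.

Choose $A>2(\nu+1)/\eta$ and let $M=(\log d)^A$. Assumption 2(1) gives $1/w_j=O((j+1)^\nu(\min_uR_{u,j})^{-\eta})$. On $\mathcal G$, three groups of indices each contribute $o(d)$ to $\tau(m)$:

* the indices $k_+\le j<m$ contribute $O(m^{\gamma+1})$;
* the indices $j<k_-$ contribute $O(k_-^\nu k_+)$;
* the indices $j<k_+$ with $\min_uR_{u,j}>M$ contribute $O(M^{-\eta}k_+^{\nu+1})$.

Suppose that $\tau(i+1)>d$ for some $i<m$. Let $k\le i$ be the largest index outside these groups, and choose $u$ with $R_{u,k}\le M$. For $k_-\le j\le k$ we have $b_u\le R_{u,j}\le M\le(\log j)^{A+1}$. By Assumption 2(2), $1/w_j\le(1+o(1))b_u^{-\eta}(j+1)^\nu$ for these $j$.

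We have shown that, on $\mathcal G$ and for large $d$, the inequality $\tau(i+1)>d$ implies that some $u$ and $k$ satisfy
$$
k_-\le k\le\min(i,k_+),\qquad R_{u,k}\le(\log k)^{A+1},\qquad G_k>(1-\delta)b_u^\eta d.\tag{S5}
$$
The last two events are independent. A union bound over the $O(k_+)$ pairs $(u,k)$ and Lemma S1 complete the proof. ∎

### The clock after its initial segment

Lemmas S2 and S3 use only Assumption 1.

**Lemma S2.** *(a) Let $m$ be large, $m\le k_*\le n$ and $m\le l\le n$. With probability at least $1-e^{-cm}$, where $c$ depends on $\delta$,*
$$
|\tau(k)-\tau(k_*)-\phi(k)+\phi(k_*)|\le\delta\,l\,n^\gamma
$$
*for all $k\in[m,n+1]$ with $|k-k_*|\le l$.*

*(b) Let $\epsilon=\epsilon_n\to0$, $n\epsilon^2\to\infty$ and $m=\lfloor n\epsilon^{7/4}\rfloor$. At speed $n\epsilon^2$, the variable*
$$
\frac{\tau(\lfloor\rho n\rfloor)-\tau(m)-\phi(\rho n)}{\epsilon n^{\gamma+1}}
$$
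*is exponentially equivalent to a variable $U_n$ that is independent of $\tau(m)$ and satisfies an LDP with rate $\rho y^2/(2\Xi^2\chi)$.*

*Proof.* (a) On (S2), $1/w_j=(1+O(\delta))\phi'(j)$ for all $j\ge m$. Condition on the outcomes and apply (S1) to the sums of $(E_j-1)/w_j$ between $k_*$ and $k$. There are at most $2l+1$ such sums, and each exceeds $\delta ln^\gamma$ in absolute value with probability at most $2e^{-cl}$. Replacing $\sum\phi'(j)$ by an integral costs $O(n^\gamma)$. Rescaling $\delta$ proves (a).

(b) Let $k=\lfloor\rho n\rfloor$ and $\zeta_i^*=\nabla g(\mu)'(\zeta(Y_i)-\mu)/\sigma^2$. Since $n\epsilon^2=o(m)$, we may work on (S2). Taylor's formula gives, for $j\ge m$,
$$
\frac{\sigma^{2\eta}}{w_j}=j^\gamma\Big\{1-\frac\eta j\sum_{m<i\le j}\zeta_i^*+O\big((m/j)^{2/3}\big)\Big\}=j^\gamma\big\{1+O\big((m/j)^{1/3}\big)\big\}.
$$
The first $m$ outcomes contribute $O(m/j)$ and have been absorbed in the remainder.

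Write $E_j/w_j=1/w_j+(E_j-1)/w_j$. Use the first expansion in the first term and the second expansion in the second. The remainders from the first sum to $O(n^{\gamma+1}\epsilon^{7/6})$. By (S1), conditionally on the outcomes, those from the second sum to more than $\delta\epsilon n^{\gamma+1}$ in absolute value with probability at most
$$
2\exp[-c\min\{n\epsilon^2(n/m)^{2/3},\,n\epsilon\}],
$$
which is negligible. Also, $\sum_{m\le j<k}\phi'(j)=\phi(\rho n)+O(mn^\gamma)$. We can therefore take
$$
U_n=\frac{1}{\sigma^{2\eta}\epsilon n^{\gamma+1}}\Big\{\sum_{m\le j<k}j^\gamma(E_j-1)-\eta\sum_{m<i<k}\zeta_i^*\sum_{i\le j<k}j^{\gamma-1}\Big\}.
$$
This is a weighted sum of independent variables, none of which enters $\tau(m)$. The identity
$$
\int_0^1\Big(\int_y^1x^{\gamma-1}dx\Big)^2dy=\frac{2}{(\gamma+1)(2\gamma+1)}
$$
gives $n\epsilon^2\,\mathrm{Var}(U_n)\to\Xi^2\chi/\rho$. Every coefficient in $n\epsilon^2U_n$ is $O(\epsilon\log(1/\epsilon))=o(1)$. Hence $(n\epsilon^2)^{-1}\log Ee^{\lambda n\epsilon^2U_n}\to\lambda^2\Xi^2\chi/(2\rho)$ for every $\lambda$, and the Gärtner–Ellis theorem applies. ∎

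For $d\in[0,\infty)^K$, define $X_a(d)=\phi_a^{-1}((T-d_a)^+)$, where $T$ is the unique value for which these numbers sum to one. The map $X$ is continuous, and $X(0)=\rho$.

**Lemma S3.** *Let $m\le\delta n$ be large, and put $d_{n,a}=\tau_a(m)/n^{\gamma+1}$. With probability at least $1-e^{-cm}$, we have $|\hat p_n-X(d_n)|=O(\delta^{1/(\gamma+1)})$.*

*Proof.* Let $Tn^{\gamma+1}$ be the clock time of the $n$-th assignment. Then $\tau_a(N_{n,a})\le Tn^{\gamma+1}<\tau_a(N_{n,a}+1)$. Apply Lemma S2(a) with $k_*=m$ and $l=n$.

If $N_{n,a}\ge m$, then $T=d_{n,a}+\phi_a(\hat p_{n,a})+O(\delta)$. Otherwise $T<d_{n,a}$ and $\phi_a(\hat p_{n,a})=O(\delta)$. In both cases $\phi_a(\hat p_{n,a})=(T-d_{n,a})^++O(\delta)$. By Hölder continuity of $\phi_a^{-1}$,
$$
\hat p_{n,a}=\phi_a^{-1}((T-d_{n,a})^+)+O(\delta^{1/(\gamma+1)}).
$$
The differences $\phi_a^{-1}((T-d_{n,a})^+)-X_a(d_n)$ have a common sign, by monotonicity in $T$. Their sum is $O(\delta^{1/(\gamma+1)})$, so the same bound holds for each of them. ∎

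### Allocation proportions

**Proof of Theorem 1.** Take $m=\lfloor n^{(1+\kappa)/2}\rfloor$. For each $y>0$, Lemma 1 gives
$$
-\log P(d_{n,a}>y)\sim C_ay^qH(n^{\gamma+1}).
$$
The function $C_ay^q$ is continuous and increases strictly from $0$ to $\infty$. These tail estimates therefore imply an LDP for $d_{n,a}$ on $[0,\infty)$ with that rate. By independence, $d_n$ has the good rate function $\sum_aC_ad_a^q$.

By Lemma S3, $\hat p_n$ is exponentially equivalent to $X(d_n)$. Its rate function is thus $\inf\{\sum_aC_ad_a^q:X(d)=x\}$. The constraint means that, for some $T\ge\max_b\phi_b(x_b)$, we have $d_a=T-\phi_a(x_a)$ when $x_a>0$ and $d_a\ge T$ when $x_a=0$. The infimum is attained only at $d_a=\max_b\phi_b(x_b)-\phi_a(x_a)$, and equals $I(x)$. The last assertion follows from the continuity of $I$. ∎

**Proof of Corollary 1.** The function $C_1d_x^q$ is continuous and strictly decreasing on $[0,\rho_1]$, which gives the first claim. On the closed set $\{d:X_1(d)\le x\}$, the rate function of $d_n$ has the unique minimizer $(0,d_x)$. Hence $d_n\to(0,d_x)$ in conditional probability. By Lemma S2(a), $\tau_0(\lfloor tn\rfloor)<\tau_1(m)$ with conditional probability tending to one. This inequality implies $N_{\lfloor tn\rfloor,1}<m=o(n)$. ∎

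**Proof of Theorem 2.** Write $\epsilon=\epsilon_n$ and $H_n=H(\epsilon n^{\gamma+1})$. Work at speed $s_n=\min(n\epsilon^2,H_n)$. By passing to subsequences, assume that $n\epsilon^2/s_n\to L_1$ and $H_n/s_n\to L_2$ in $[1,\infty]$.

Take $m=\lfloor n\epsilon^{7/4}\rfloor$. Then $m^{\gamma+1}=o(\epsilon n^{\gamma+1})$, and $H_n=o(m)$ if $L_2<\infty$. By Lemma 1, $D_{n,a}=\tau_a(m)/(\epsilon n^{\gamma+1})$ satisfies an LDP on $[0,\infty)$ with rate $L_2C_ay^q$.

Put $T_*=\phi_a(\rho_an)$, which does not depend on $a$, and
$$
W_a=\frac{\tau_a(\lfloor\rho_an\rfloor)-T_*}{\epsilon n^{\gamma+1}} .
$$
By Lemma S2(b), $W_a$ is exponentially equivalent to $D_{n,a}+U_{n,a}$. These $2K$ summands are independent, and $U_{n,a}$ has rate $L_1\rho_ay^2/(2\Xi^2\chi_a)$. In particular, $W$ is exponentially tight.

Fix $A$ and suppose that $\max_a|W_a|\le A$. Apply Lemma S2(a) with $k_*=\lfloor\rho_an\rfloor$ and $l$ a large multiple of $n\epsilon$. Outside a negligible event,
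$$
\tau_a(\lfloor n\rho_a+n\epsilon y\rfloor)=T_*+\epsilon n^{\gamma+1}\{W_a+\Xi y/\rho_a+O(\delta)\},
$$
uniformly for $y$ in any given bounded set. At clock time $T_*+\epsilon n^{\gamma+1}t$, with $|t|\le A+1$, the number of patients on arm $a$ is therefore
$$
n\rho_a+n\epsilon\{\rho_a(t-W_a)/\Xi+O(\delta)\}.
$$
The total reaches $n$ at $t=\sum_a\rho_aW_a+O(\delta)$. Letting $\delta\to0$ and $A\to\infty$, we see that $\xi'(\hat p_n-\rho)/\epsilon$ is exponentially equivalent to
$$
\Xi^{-1}\sum_a\rho_a(\bar\xi-\xi_a)(D_{n,a}+U_{n,a}).
$$
The part involving the $U_{n,a}$ has rate $L_1y^2/(2s_\xi^2)$. Since $y^q$ is subadditive, the cheapest way for the delays to contribute $t\ge0$ is to use a single arm, at cost $L_2B_\xi t^q$. The cost of reaching level $y>0$ is thus
$$
\min_{0\le t\le y}\{L_1(y-t)^2/(2s_\xi^2)+L_2B_\xi t^q\}.
$$
This is continuous and increasing in $y$. Its value at $y=1$ is the limit of both sides of the asserted formula after division by $s_n$. ∎

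**Proof of Proposition 1.** Take $m=\lfloor\delta n\rfloor$. The floor gives $\tau_a(m)=O(m^\gamma\sum_{j<m}E_{a,j})$. Hence $d_n=O(\delta^{\gamma+1})$ with probability at least $1-e^{-cm}$. For small $\delta$, the claim follows from Lemma S3 and the continuity of $X$ at $0$. ∎

### Error probabilities

**Proof of Theorem 3.** For binary outcomes, the estimates in Assumption 2 and (S2) are uniform for $\theta_a$ in compact subsets of $(0,1)$, and $\Psi$ is continuous. Lemmas 1, S2(a) and S3 and Theorem 1 therefore remain valid in the setting of (ii), with their constants evaluated at $\theta$.

*Step 1: an arm that never leaves its trap.* Fix an arm $a$ and a trap $u$. Apply (S4) with $d=(1+\delta)\phi_{1-a}(n)$ and $\delta b_u<1$. The condition on $R_{u,k}$ then means that the first $k$ outcomes are all equal. We may also require $\tau_a(1)\le d/2$, which removes probability at most $e^{-cd}$.

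Independently, with probability tending to one, $d/2<\tau_{1-a}(n)<d$, and all sample means of arm $1-a$ with index at least $n/2$ are within $\delta$ of $\theta_{1-a}$. On the intersection of these events, $1\le N_{n,a}\le k$, $\hat\theta_a\in\{0,1\}$ and $|Z_n|\ge c\sqrt n$.

As $\delta\to0$, the cost at speed $n^\kappa$ tends to $J^-(\theta_a,\theta_{1-a})$ for the failure trap and $J^+(\theta_a,\theta_{1-a})$ for the success trap. For either trap, the choice of arm determines the sign of $Z_n$. This gives the lower bound $\exp\{-(J_*+o(1))n^\kappa\}$ on the probabilities in (i) and (ii). It also gives the lower bounds corresponding to the first two terms of $J$.

*Step 2: completion of (i) and (ii).* Let $\epsilon=z_n/\sqrt n$ in (i) and $\epsilon=\epsilon_n$ in (ii). Put $\sigma^2=\theta(1-\theta)$, and let $f_{n,a}$ be the linear interpolation of $x\mapsto(n\epsilon)^{-1}\sum_{i\le nx}(Y_{a,i}-\theta_a)$.

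For i.i.d. bounded variables, with $\epsilon\to0$ and $n\epsilon^2\to\infty$, this process satisfies an LDP in $C[0,1]$ at speed $n\epsilon^2$. Its rate is $\mathcal S(f)=\int\dot f^2/(2\sigma^2)$ for absolutely continuous $f$ with $f(0)=0$, and infinite otherwise [13]. The same holds for arm 1 in (ii). Indeed, couple Bernoulli$(\theta+\epsilon)$ and Bernoulli$(\theta)$ variables through common uniforms. Their differences are Bernoulli$(\epsilon)$, so their centered partial sums exceed $\delta n\epsilon$ in absolute value with probability at most $e^{-cn\epsilon}$.

Let $D(x,f)=f_1(x_1)/x_1-f_0(x_0)/x_0$. On $\{\min_a\hat p_{n,a}\ge\delta\}$, the estimated variances are arbitrarily close to $\sigma^2$ except with probability $e^{-cn}$. Up to arbitrarily small changes in the thresholds, the events in (i) and (ii) are then
$$
\{D\sqrt{x_0x_1}>\sigma\}\qquad\text{and}\qquad\{D\le-1\},
$$
evaluated at $(x,f)=(\hat p_n,f_n)$. For fixed $x$, the Cauchy–Schwarz inequality shows that the infimum of $\mathcal S(f_0)+\mathcal S(f_1)$ over these events is
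$$
Q(x)=1/2\qquad\text{and}\qquad Q(x)=x_0x_1/(2\sigma^2),
$$
respectively. By Theorem 1, the remaining event $\{\min_a\hat p_{n,a}<\delta\}$ has a cost at speed $n^\kappa$ that tends to $J_*$ as $\delta\to0$.

Pass to a subsequence along which $n^\kappa/(n\epsilon^2)\to L\in[0,\infty]$. If $L=0$, the part with $\min_a\hat p_{n,a}\ge\delta$ has probability at most $e^{-cn\epsilon^2}$. This is negligible at speed $n^\kappa$, and the result follows.

If $L>0$, take $m=\lfloor n\epsilon^{7/4}\rfloor$. Deleting the first $m$ outcomes changes $f_n$ by $o(1)$ and makes it independent of $d_n$. By Lemmas 1 and S3, $(\hat p_n,f_n)$ satisfies an LDP at speed $n\epsilon^2$ with rate $LI(x)+\mathcal S(f_0)+\mathcal S(f_1)$. The exponent of our event is therefore at least
$$
\min\big[LJ_*,\ \inf_x\{LI(x)+Q(x)\}\big].
$$
By Step 1 and the LDP lower bound at $x=\rho=(1/2,1/2)$, it is at most $\min\{LJ_*,Q(\rho)\}$.

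These bounds agree in (i). In (ii), for $x_1\le1/2$,
$$
I(x)=J_*\big\{(x_0^{\gamma+1}-x_1^{\gamma+1})^{1/(\gamma+1)}\big\}^{\kappa}.
$$
The expression in braces is concave, because $\{(x_0,x_1,y)\ge0:x_1^{\gamma+1}+y^{\gamma+1}\le x_0^{\gamma+1}\}$ is a convex cone. Since $\kappa<1$ and $Q$ is concave, $LI+Q$ is minimized at $x_1=0$ or $x_1=1/2$. The case $x_1\ge1/2$ is symmetric. The bounds thus agree in (ii) as well.

*Step 3: upper bound in (iii).* Let $m=\lfloor n^{(1+\kappa)/2}\rfloor$. Outside a negligible event, every sample mean with index at least $m$ is within $\delta$ of its expectation, and $\tau_a(n-m)\ge(1-\delta)\phi_a(n)$ for both arms. Then $Z_n\le z$ requires some $N_{n,a}<m$. We treat $a=1$. The other case follows by exchanging the arms and exchanging successes with failures.

We have $\tau_1(N_{n,1}+1)>d:=(1-\delta)\phi_0(n)$. Outside a further negligible event, (S5) holds with $i=N_{n,1}$. In particular $N_{n,1}\ge k_-\to\infty$, so $Z_n\le z$ forces $\hat\theta_1\le y:=\theta_0+2\delta$. For the failure trap, (S5) and Lemma S1 give the cost $J^-(\theta_1,\theta_0)$ as $\delta\to0$.

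For the success trap, let $\theta'<y$ solve $\mathrm{KL}(y,\theta')=\mathrm{KL}(y,\theta_1)$. After $i$ outcomes, the log likelihood ratio of $\theta_1$ to $\theta'$ is a positive multiple of $S_i-iy$. Changing measure at the first $i\ge k$ with $S_i\le iy$ gives
$$
P_{\theta_1}\{R_{u,k}\le(\log k)^{A+1},\ S_i\le iy\text{ for some }i\ge k\}\le P_{\theta'}\{R_{u,k}\le(\log k)^{A+1}\}=(\theta')^{k(1+o(1))}.
$$
Use this bound in the union bound over (S5). Lemma S1 gives the cost $J^+(\theta_1',\theta_0)$ as $\delta\to0$.

*Step 4: the remaining lower bounds in (iii).* By the same symmetry, it suffices to attain $J^+(\theta_1',\theta_0)$. Now let $y=\theta_0-2\delta$, and define $\theta'$ from $y$ as in Step 3. Put $\ell=-\log\theta'$, $d=(1+\delta)\phi_0(n)$ and
$$
k=\lfloor(\beta^\eta d/z_\ell)^q\rfloor,\qquad k'=\lceil k(1-\theta')/(y-\theta')\rceil .
$$
Let $\mathcal B$ be the event that arm 1 starts with $k$ successes, continues with $\lceil\sqrt k\rceil$ failures, and has $|S_{k'}-k'y|\le k^{2/3}$. Under $\theta'$ its probability is $(\theta')^ke^{o(k)}$. The likelihood ratio on $\mathcal B$ is $e^{o(k)}$, so the same holds under $\theta_1$.

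Independently, with probability tending to one, $T=\tau_0(n-k')$ lies between $(1-\delta)\phi_0(n)$ and $d$, and the mean of the first $n-k'$ outcomes on arm 0 is within $\delta$ of $\theta_0$. Condition on outcomes and a clock for arm 0 with these properties, and on outcomes for arm 1 in $\mathcal B$. If
$$
\tau_1(k')\le T<\tau_1(k'+1),\tag{S6}
$$
then the trial ends with $N_{n,1}=k'$, and $Z_n\le z$ for large $n$.

Let $f$ and $\bar F$ be the conditional density and survival function of $\tau_1(k'+1)$. The conditional probability of (S6) is $f(T)/w_{1,k'}\ge f(T)$. A sum of independent exponential variables has a log-concave density, and hence an increasing hazard rate. Therefore
$$
f(T)\ge\bar F(T)\{-\log\bar F(T)\}/T .
$$
The conditional mean of $\tau_1(k'+1)$ is $(q+o(1))\beta^{-\eta}k^{\nu+1}$, because the indices after $k$ contribute only $O(k^{\nu+1/2}+k^{\nu+1-\eta/2})$. This mean is asymptotic to $(q/z_\ell)d$, and $z_\ell>q$. For small $\delta$, Markov's inequality keeps $\bar F(T)$ bounded away from one. Thus
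$$
f(T)\ge c\bar F(T)/d\ge c\,P\{\tau_1(k+1)>d\mid\mathcal B\}/d .
$$
On $\mathcal B$ we have $1/w_{1,j}\sim\beta^{-\eta}j^\nu$ for large $j\le k$. Multiply by $P(\mathcal B)$ and apply Lemma S1 as in (S4). This gives
$$
P(Z_n\le z)\ge\exp\{-(1+o(1))\beta^{\eta q}\Psi(\ell)d^q\}.
$$
Letting $\delta\to0$ completes the proof. ∎

**Proof of Theorem 4.** Write $\Pi$ for the prior predictive law of the two outcome sequences, and $N_a=N_{n,a}$. The expected reduction in posterior variance is
$$
E_\Pi\sum_a\sum_{j<N_a}\Delta_{a,j},\qquad\text{where}\quad\frac{c_0}{(j+1)^3}\le\Delta_{a,j}\le\frac1{4(j+1)^2}\tag{S7}
$$
for a constant $c_0>0$. A randomized optimal design is a mixture of deterministic optimal designs, so we consider deterministic ones. Every finite outcome sequence has positive probability under $\Pi$.

*Step 1: a minimum sample size.* Let $m=\lfloor c n^{2/3}\rfloor$ with $c^3<c_0$. Modify the design by sending all remaining patients to arm 1 once arm 0 has $n-m$ patients. If $N_1\ge m$, nothing changes. If $N_1<m$, terms in (S7) of size at most $n^{-2}$ are replaced by equally many terms of size at least $c_0m^{-3}>n^{-2}$.

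Optimality therefore forces $N_1\ge m$ for all outcomes, and likewise $N_0\ge m$. By (S2), $P(Z_n\le z)\le e^{-c_1n^{2/3}}$.

*Step 2: the optimal design abandons a failing arm.* Since $N_0\ge m$ always, we may assume that the first $m$ patients go to arm 0. Their outcomes are passed to the original design when it requests them. This leaves $(N_0,N_1)$ unchanged.

Let $k=\lceil Mn^{2/3}\rceil$, with $M$ a large constant, and define three events:

* $\mathcal A$: the first $m$ outcomes on arm 0 contain exactly $\lfloor m\theta_0\rfloor$ successes;
* $\mathcal C$: $|\tilde y_{0,j}-\theta_0|\le n^{-1/4}$ for $m\le j\le n$;
* $\mathcal F_k$: the first $k$ outcomes on arm 1 are failures.

The beta-binomial formula gives $\Pi(\mathcal A)\ge c/m$ and $\Pi(\mathcal F_{2k}\mid\mathcal F_k)\to2^{-\alpha}$. Under $\Pi$ the posterior mean is a martingale. Doob's inequality gives $\Pi(\mathcal C^c\mid\mathcal A)=O(n^{1/2}/m)\to0$.

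Compare the design with one that, on $\mathcal A\cap\mathcal F_k$, stops using arm 1 after $k$ patients. Conditionally on this event, the expected loss in (S7) from arm 1 is at most its posterior variance after $k$ failures. That variance is at most $\alpha/k^2$. The gain from arm 0 is nonnegative, and it is at least $ck/n^2$ on $\mathcal C\cap\{N_1>2k\}$. By optimality,
$$
\Pi(\mathcal C,\ N_1>2k\mid\mathcal A\cap\mathcal F_k)=O(n^2/k^3)=O(M^{-3}).
$$
For large $M$ and $n$, it follows that
$$
\Pi(\mathcal C,\ \mathcal F_{2k},\ N_1\le2k\mid\mathcal A\cap\mathcal F_k)\ge2^{-\alpha-1}.
$$

Let $\mathcal Y\subset\{0,1\}^n$ consist of the sequences for arm 0 that lie in $\mathcal A\cap\mathcal C$ and lead to $N_1\le2k$ when arm 1 always fails. The last display and the independence of the arms give $\Pi(\mathcal Y)\ge c/m$.

Each sequence $y\in\mathcal Y$ has mean $\bar y$ within $2n^{-1/4}$ of $\theta_0$. Its probability under $\Pi$ is at most its maximized likelihood, so
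$$
\Pi(y)\le P_{\theta_0}(y)\,e^{n\mathrm{KL}(\bar y,\theta_0)}\le P_{\theta_0}(y)\,e^{O(\sqrt n)} .
$$
On $\mathcal Y\cap\mathcal F_{2k}$ we have $Z_n\le-c\sqrt n$. Hence
$$
P(Z_n\le z)\ge(1-\theta_1)^{2k}e^{-O(\sqrt n)}\ge e^{-c_2n^{2/3}}.
$$

*Step 3: the myopic design.* By (S7), this design never selects an arm with $n-m$ patients while the other has fewer than $m$. The conclusion of Step 1 therefore holds.

For small $\delta$, the posterior mean of arm 0 stays in $[\delta,1-\delta]$ forever with probability at least $1/2$. On that event $\Delta_{0,j}\ge c/n^2$ for all $j\le n$. After $k$ initial failures, $\Delta_{1,k}=O(k^{-3})$. For large $M$, the additional event $\mathcal F_k$ thus implies $N_1\le k$ and $Z_n\le-c\sqrt n$. It follows that $P(Z_n\le z)\ge(1-\theta_1)^k/2$. ∎

### Outcomes beyond the NEF

**Proof of Proposition 2.** Assumption 1 holds with $\zeta(Y)=(Y,Y^2)$ and $g(x_1,x_2)=x_2-x_1^2$. Put $R_k=b+\sum_{i\le k}(Y_i-\bar Y_k)^2$. This sequence is nondecreasing, and parts 1 and 2 of Assumption 2 follow from (2).

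For part 3, let $Q(x)=\sup_yP(y\le Y\le y+x)$. Let $M$ be bounded below by a positive constant and above by a power of $\log k$. If all $k$ outcomes lie in an interval of length $\sqrt{M/k}$, then $R_k-b\le M$.

Conversely, suppose that $R_k-b\le M$. Then at least $j=\lceil k(1-1/\log k)\rceil$ outcomes lie within $\sqrt{M\log k/k}$ of $\bar Y_k$. Take a union bound over their indices and condition on the first of them. The two observations give
$$
Q\big(\sqrt{M/k}\big)^k\le P(R_k-b\le M)\le\binom kj\,Q\big(4\sqrt{M\log k/k}\big)^{j-1}.
$$
Here $j\sim k$ and $\binom kj=e^{o(k)}$. In case (i), $Q(x)\downarrow\pi\in(0,1)$ as $x\downarrow0$, so both bounds are $\pi^{k(1+o(1))}$. In case (ii), $Q(x)$ lies between two positive multiples of $x$ for $x\le1$, so both bounds are $\exp\{-(1/2+o(1))k\log k\}$. ∎
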